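\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ll}{\mathbf{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\normsup}[1]{\|#1\|_{\sup}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
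\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Degree Bounds for $\R_+$-Positivstellens\"atze\\
without the {\L}ojasiewicz exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Krivine--Stengle and extended-Handelman Positivstellens\"atze certify
positivity on a compact semialgebraic set with nonnegative constants as
multipliers, and so yield linear programming hierarchies for polynomial
optimization. Heijmans-Kuryatnikova, Vera and Zuluaga bounded the degree of
these certificates by $\bigO(\kappa^{2\Ll})$, where $\kappa$ is the condition
number of the polynomial and $\Ll$ is the {\L}ojasiewicz exponent of the
constraints. We show that the degree is governed by a different object: the
complex points at which all constraints take values in a thin sector around
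$\R_+$. For every polynomial optimization problem, these points define a
rational number $A$ such that the degree needed for accuracy $\eps$ lies
between $\Omega(\eps^{-A})$ and $\eps^{-A-2-o(1)}$. The upper bound improves
the exponent $2\Ll$ whenever $\Ll>1$, and for a system of $n$ constraints of
degree at most two it lowers the exponent from at least $2^n$ to $2+o(1)$.
We also prove that any system of constraints can be supplemented by finitely
many squares, chosen once for all objectives and accuracies, after which degree
$\kappa^{2+o(1)}$ suffices. This universal exponent $2$ is optimal, and without
the squares no universal exponent exists. The proofs lift the dual linear
program to a system of linear recurrences and apply a maximum principle to its
nonnegative solutions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\R[\bx]:=\R[\bx_1,\dots,\bx_n]$. An array
$\bg=[g_1,\dots,g_m]\in\R[\bx]^m$ and an objective $p\in\R[\bx]$ define the
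polynomial optimization problem
\begin{equation}\label{eq:POP}
p_{\min}:=\min\{p(x):x\in S_\bg\},\qquad
S_\bg:=\{x\in\R^n:g_j(x)\ge0,\ j=1,\dots,m\}.
\end{equation}
Throughout, $S_\bg$ is nonempty and contained in $[-1,1]^n$. The
\emph{truncated preprime} of an array $\bh=[h_1,\dots,h_{m'}]$ is the
polyhedral cone
\[
\cR(\bh)_r:=\operatorname{cone}\bigl\{\bh^\beta:\beta\in\N^{m'},\
\deg\bh^\beta\le r\bigr\},\qquad \bh^\beta:=\textstyle\prod_jh_j^{\beta_j}.
\]
If $S_\bh=S_\bg$, then maximizing $\lambda$ subject to
$p-\lambda\in\cR(\bh)_r$ is a linear program (LP) that bounds $p_{\min}$ from
below. Call $\bh$ \emph{admissible} if $\emptyset\ne S_\bh\subseteq[-1,1]^n$
and every polynomial positive on $S_\bh$ lies in some $\cR(\bh)_r$. For such
arrays the LP bounds converge to $p_{\min}$. Two Positivstellens\"atze provide
admissible arrays. In their statement, and below, operations on arrays are
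entrywise.

\begin{theorem}\label{thm:known}
The following arrays $\bh$ are admissible and satisfy $S_\bh=S_\bg$.
\begin{enumerate}
\item\label{it:KS} \underline{Krivine--Stengle}~\cite{Krivine,Marshall}:
$\bh=(\bg,1-\bg)$, provided that $g_j\le1$ on $S_\bg$ for all $j$ and that
$1,g_1,\dots,g_m$ generate the algebra $\R[\bx]$.
\item\label{it:EH} \underline{Extended-Handelman}~\cite[Prop.~3.5]{KVZ}:
$\bh=(1\pm\bx,\bg)$.
\end{enumerate}
\end{theorem}

The speed of convergence is measured by
\[
r_p(\eps):=\min\{r\ge1:\ p-p_{\min}+\eps\in\cR(\bh)_r\}.
\]
Bounds that are uniform in the objective are usually stated for a polynomial
$f>0$ on $S_\bg$ in terms of its \emph{condition number}
$\kappa(f):=\normsup f/f_{\min}$, where $\normsup f:=\max_{[-1,1]^n}|f|$.

For general sets, a long line of degree bounds
\cite{Schweighofer,BM,BMP,HVZ} rests on the {\L}ojasiewicz inequality
\begin{equation}\label{eq:Loj}
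\dist(x,S_\bg)^{\Ll_\bg}\le C\max\{0,-g_1(x),\dots,-g_m(x)\},
\qquad x\in[-1,1]^n .
\end{equation}
The work closest to ours is that of Heijmans-Kuryatnikova, Vera and
Zuluaga~\cite{HVZ}. They add a variable for each constraint and lift $f$ to a
polynomial on a hypercube with condition number $\bigO(\kappa(f)^{2\Ll_\bg})$.
From this they derive degree bounds for Putinar's and Schm\"udgen's
sum-of-squares (SOS) certificates, and the bound $\bigO(\kappa(f)^{2\Ll_\bg})$
for both certificates of Theorem~\ref{thm:known}
\cite[Thm.~8, Cor.~2]{HVZ}.

The exponent $\Ll_\bg$ has since been removed from the SOS bounds, in one
variable by Henrion and Safey El Din~\cite{HS}, and in general by Taveira
Blomenhofer et al.~\cite{Optimal} and by Zhao and Gan~\cite{ZG}. Their bounds
are optimal in the worst case (see Table~\ref{tab:bounds}). For LP certificates
on general sets, the bound of~\cite{HVZ} remains the best that we know of in
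the literature.

\begin{table}[!ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Setting}&\textbf{Degree bound}&\textbf{Positivstellensatz}&
\textbf{Reference}\\
\midrule
Archimedean&$\bigO(\kappa^{1/2}\log^2\kappa)$&Putinar&\cite{Optimal,ZG}\\
General, fixed $p$&$\bigO(\eps^{-1/2}\log(1/\eps))$&Schm\"udgen&\cite{Optimal}\\
\midrule
Hypercube&$\bigO(\kappa)$&Handelman&\cite{dKL}\\
General&$\bigO(\kappa^{2\Ll_\bg})$&KS, EH&\cite{HVZ}\\
\midrule
General, fixed $p$&$\Omega(\eps^{-A})$ and $\bigO(\eps^{-A-2-\eta})$&KS, EH&
Corollary~\ref{cor:exponent}\\
General&$\bigO(\kappa^{1+\theta+\eta})$&KS, EH&Theorem~\ref{thm:KSEH}\\
General&$\bigO(\kappa^{2+\eta})$&KS, EH with fixed squares&
Theorem~\ref{thm:squares}\\
\bottomrule
\end{tabular}
\caption{Degree bounds as $\kappa\to\infty$ or $\eps\to0$. KS and EH stand for
Krivine--Stengle and extended-Handelman, $\eta>0$ is arbitrary, and $\theta$ is
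the exponent in~\eqref{eq:sector}.}
\label{tab:bounds}
\end{table}

\subsection*{Contributions}

We replace the real, almost feasible points of~\eqref{eq:Loj} by complex
points. For $\alpha>0$ put
\[
K_\alpha:=\{w\in\CC:|\im w|\le\alpha\re w\},\qquad
Z_\bh(\alpha):=\{z\in\CC^n:\re z\in[-2,2]^n,\ h_j(z)\in K_\alpha
\text{ for all }j\}.
\]
The \emph{angular margin} of $p$ at accuracy $\eps\in(0,1]$ is
\begin{equation}\label{eq:margin}
\alpha_p(\eps):=\sup\bigl\{\alpha\in(0,1]:\ p(\re z)\ge p_{\min}-\eps
\text{ for all }z\in Z_\bh(\alpha)\text{ with }|\im z|\le\alpha\eps\bigr\}.
\end{equation}
It is positive by compactness, and its definition does not refer to
certificates. We prove the following, for every $\eta>0$.

\begin{enumerate}
\item \emph{A two-sided bound for every instance}
(Theorem~\ref{thm:main}). For every admissible $\bh$, uniformly over normalized
objectives of bounded degree,
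\[
r_p(\eps/2)\ge\frac{c}{\alpha_p(\eps)},\qquad
r_p(2\eps)\le C\Bigl(\frac1{\eps^2\alpha_p(\eps)}\Bigr)^{1+\eta}.
\]
This locates the growth exponent of $r_p$, for each single
problem~\eqref{eq:POP}, in an interval $[A,A+2]$. Both endpoints occur.

\item \emph{Better bounds for the certificates of Theorem~\ref{thm:known}}
(Theorem~\ref{thm:KSEH}). The exponent $2\Ll_\bg$ is replaced by
$1+\theta+\eta$, where $\theta$ comes from a complex analogue
of~\eqref{eq:Loj}. This is an improvement whenever $\Ll_\bg>1$. Moreover,
$\theta$ can equal $1$ while $\Ll_\bg$ is arbitrarily large: $\theta=1$ for
every univariate system, and for a quadratic system with $\Ll_\bg\ge2^{n-1}$.

\item \emph{A universal exponent} (Theorem~\ref{thm:squares}). For every $\bg$
there is a finite array $\bq$, depending only on $\bg$, such that each $f>0$ on
$S_\bg$ lies in $\cR(1\pm\bx,\bg,\bq^2)_r$ with
$r=\bigO(\kappa(f)^{2+\eta})$. The multipliers are still nonnegative constants.
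Thus every problem~\eqref{eq:POP} has an LP hierarchy of this type with error
$r^{-1/2+o(1)}$, however degenerate the constraints are. The exponent $2$
cannot be lowered (Proposition~\ref{prop:lower}), and the squares cannot be
omitted (Example~\ref{ex:slow}).
\end{enumerate}

Our bounds concern the dependence on $\eps$ and $\kappa$, and their constants
are not explicit. When $\Ll_\bg=1$ they do not improve the exponent $2$
of~\cite{HVZ}.

The lower bound in (i) uses the classical fact that a product of few numbers
from a thin sector has nonnegative real part. In one variable, a converse is
given by the bounds of Meissner and Curtiss on Poincar\'e multipliers
(see~\cite{HR}). The main step of this paper, Theorem~\ref{thm:lift}, is a
converse in several variables. It can be viewed as a finite, quantitative
relative of the Choquet--Deny principle~\cite{CD} that positive solutions of
convolution equations come from positive exponentials.

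\subsection*{Outline}
Section~\ref{sec:prelim} introduces the complex analogue of~\eqref{eq:Loj} and
constructs the convex test functions for our maximum principle.
Section~\ref{sec:main} proves that principle and deduces the two-sided bound
(Section~\ref{sec:twosided}), the bounds for Theorem~\ref{thm:known}
(Section~\ref{sec:KSEH}), and the universal exponent
(Section~\ref{sec:squares}). Section~\ref{sec:final} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\BB$ for the closed real unit
ball. The letters $c,C$ denote positive constants that may change from line to
line and depend only on the data fixed in the statement at hand. ``Bounded''
means bounded by such a constant.

A semialgebraic set has \emph{complexity} at most $D$ if it is a Boolean
combination of sign conditions on at most $D$ polynomials of degree at most
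$D$. The complexity of a function is that of its graph. We use standard facts
from~\cite{BCR}. By quantifier elimination, a fixed first-order construction
preserves bounded complexity, whatever real parameters it involves. A function
$\zeta$ of bounded complexity satisfies an equation $P(x,\zeta(x))=0$ with
$P\neq0$ of bounded degree. A positive semialgebraic function of $\eps$ is
$\Theta(\eps^A)$ as $\eps\downarrow0$, for some rational $A$.

We also use the following estimate, obtained by factoring along the line
through $a$ and $b$. If a polynomial $G$ of degree at most $D$ has no complex
zero at distance less than $\delta$ from $a$, then
\begin{equation}\label{eq:harnack}
|G(b)/G(a)-1|\le(1+|b-a|/\delta)^D-1\qquad\text{for all complex }b.
\end{equation}

\subsection{Sector bounds for polynomial optimization}\label{sec:sector}

We say that $\bh$ satisfies the \emph{sector inequality with exponent
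$\theta\ge1$} if there are $\alpha_0,C>0$ with
\begin{equation}\label{eq:sector}
\dist(\re z,S_\bh)^\theta\le C\,|\im z|\qquad
\text{for all }z\in Z_\bh(\alpha_0).
\end{equation}
The left side is bounded, so only points with small $|\im z|$ need to be
checked. By compactness, $\dist(\re z,S_\bh)\to0$ uniformly on
$Z_\bh(\alpha_0)$ as $|\im z|\to0$.

\begin{lemma}\label{lem:sector}
The sector inequality holds in each of the following cases.
\begin{enumerate}
\item With $\theta=\max\{1,\Ll_\bg/2\}$ for $\bh=(1\pm\bx,\bg)$, and also for
the array of Theorem~\ref{thm:known}\ref{it:KS} if $S_\bg\subset(-1,1)^n$.
\item With $\theta=1$ for every admissible $\bh$ in one variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=x+\mathrm iy\in Z_\bh(1)$ with $|y|$ small.

(i) In both cases $x\in[-1,1]^n$. The first-order term of $g_j(x+\mathrm iy)$
in $y$ is imaginary, so $g_j(x)\ge\re g_j(z)-C|y|^2\ge-C|y|^2$. Now
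apply~\eqref{eq:Loj}.

(ii) If $x\notin S_\bh$, then $h_j(x)<0\le\re h_j(z)$ for some $j$.
By~\eqref{eq:harnack}, $h_j$ has a complex root within $C|y|$ of $x$. The
finitely many roots outside $S_\bh$ are at positive distance from $S_\bh$, so
for small $|y|$ this root lies in $S_\bh$.
\end{proof}

\begin{example}\label{ex:chain}
Let $n\ge2$, $g_i=\bx_{i+1}-\bx_i^2$ for $i<n$, and $g_n=-\bx_n$. Then
$S_\bg=\{0\}$, and the curve $x_i=t^{2^{i-1}}$ shows that $\Ll_\bg\ge2^{n-1}$.
Yet~\eqref{eq:sector} holds with $\theta=1$ and $\alpha_0=\tan(\pi/2^n)$.

To see this, let $U_\phi=\{w\ne0:|\arg w|<\phi\}$. For
$\pi/2^n\le\phi\le\pi/2$ we have $U_\phi+K_{\alpha_0}\subseteq U_\phi$. Let
$z\in Z_\bg(\alpha_0)$. If $z_{i+1}\notin U_\phi$, then $z_i^2\notin U_\phi$,
and so $\pm z_i\notin U_{\phi/2}$. Starting from $z_n\notin U_{\pi/2}$, we get
$\pm z_i\notin U_{\pi/2^n}$, and hence $|z_i|\le C|\im z_i|$, for all $i<n$.
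Finally, $0\ge\re z_n\ge-(\im z_{n-1})^2$.
\end{example}

\subsection{Convex functions and semialgebraic functions}\label{sec:convex}

Put $\Delta_v\psi(x):=\psi(x+v)+\psi(x-v)-2\psi(x)$. A pair $(x,v)$ is
\emph{flat} for a convex function $\psi$ on $\R^N$ if $\Delta_v\psi(x)\le1$. In
that case $(x,sv)$ is flat for all $|s|\le1$. A pair that is flat for a sum of
convex functions is flat for each summand.

We use flatness as follows. Let $w\ge0$ be a function with $w(x)=0$. Let
$\psi_1,\psi_2$ be convex, with $|w-(\psi_1-\psi_2)|\le\delta$ at $x$ and at
$x\pm v$. If $(x,v)$ is flat for $\psi_1/\delta$, then
\begin{equation}\label{eq:flat}
w(x+v)\le\Delta_vw(x)\le4\delta+\Delta_v\psi_1(x)\le5\delta .
\end{equation}
The next statement supplies such approximations. It serves only as a tool, and
we prove it in the form that we need.

\begin{proposition}\label{prop:dc}
Fix $N$, $D$ and $\eta>0$. Let $\zeta:\R^N\to\R$ be $D$-Lipschitz and of
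complexity at most $D$, and let $0<\delta\le1$. Then there are convex
$C\delta^{-\eta}$-Lipschitz functions $\psi_1,\psi_2$ on $\R^N$ with
$|\zeta-(\psi_1-\psi_2)|\le\delta$ on $D\BB$.
\end{proposition}

The proof needs four lemmas. The first is the L-regular decomposition theorem
with parameters. An \emph{$M$-Lipschitz cell} in $\R^N$ is given by one
condition for each $i=1,\dots,N$, of the form
\[
\zeta_i^-(x_1,\dots,x_{i-1})<x_i<\zeta_i^+(x_1,\dots,x_{i-1})
\quad\text{or}\quad
x_i=\zeta_i^-(x_1,\dots,x_{i-1})=\zeta_i^+(x_1,\dots,x_{i-1}).
\]
Here the \emph{walls} $\zeta_i^\pm$ are semialgebraic and $M$-Lipschitz on the
cell given by the previous conditions, and in the first form
$\zeta_i^-<\zeta_i^+$ on that cell.

\begin{lemma}[Kurdyka--Parusi\'nski {\cite[\S1]{KP}}; see also
\cite{Pawlucki}]\label{lem:cells}
For all $N,D$ there is $M$ such that every $X\subseteq\BB\subset\R^N$ of
complexity at most $D$ is a union of at most $M$ sets of complexity at most
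$M$, each of which is an $M$-Lipschitz cell in suitable orthonormal
coordinates.
\end{lemma}

The second is a special case of the Bernstein inequality for algebraic
functions~\cite{RY}.

\begin{lemma}\label{lem:doubling}
Fix $D$. Let $\phi$ be holomorphic on $\{|s|<2\}$ and satisfy
$P(s,\phi(s))=0$ for some $P\ne0$ of degree at most $D$. Then
$\max_{|s|\le1}|\phi|\le C\max_{[-1,1]}|\phi|$.
\end{lemma}

\begin{proof}
Otherwise there are such $\phi_k$, bounded by $1$ on $[-1,1]$, with
$\max_{|s|\le1}|\phi_k|\to\infty$. We may assume that their normalized
equations converge to some $P\ne0$. Choose $a\ne b$ such that
$P(\cdot,a)P(\cdot,b)$ has a finite zero set $X$. On each compact subset of
$\{|s|<2\}\setminus X$, the $\phi_k$ eventually omit $a$ and $b$. By Montel's
theorem, a subsequence converges locally uniformly on this connected set. The
limit is finite because of the bound on $[-1,1]$. The maximum principle on a
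circle of radius in $(1,2)$ that avoids $X$ gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\phi:\R^N\to[0,\infty]$ be convex with $\phi(b_*)=0$. If $\ip v\cdot$ has
oscillation at most $\omega\le1$ on $\{\phi\le1\}$, then
$\ip vb-\phi(b)\le\ip v{b_*}+\omega$ for all $b$.
\end{lemma}

\begin{proof}
This is clear if $\phi(b)\le1$ or $\phi(b)=\infty$. Otherwise
$b_*+(b-b_*)/\phi(b)\in\{\phi\le1\}$, so
$\ip v{b-b_*}\le\omega\phi(b)\le\phi(b)$.
\end{proof}

The last lemma smooths a convex function by a logarithmic Laplace transform,
as in the construction of the entropic barrier~\cite{BE}.

\begin{lemma}\label{lem:stretch}
Fix $N$. Let $\psi$ be convex and $\Lambda$-Lipschitz on $\R^N$, with
$\Lambda>0$, and let $\Gamma\ge1$. There is a convex
$C\Gamma^2\Lambda$-Lipschitz function $\psi^\sharp$ such that $(x,\Gamma v)$ is
flat for $\psi$ whenever $(x,v)$ is flat for $\psi^\sharp$.
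\end{lemma}

\begin{proof}
Add $\Lambda|\cdot|$ to $\psi$. The domain of the conjugate $\psi^*$ then has
interior points and lies in $2\Lambda\BB$. So
$\Theta(x):=\log\int e^{\ip bx-\psi^*(b)}\,db$ is finite, convex and
$2\Lambda$-Lipschitz.

Fix $(x,v)$. The function $\phi(b):=\psi^*(b)-\ip bx+\psi(x)$ attains its
minimum $0$ at some $b_*$. Let $\omega$ be the oscillation of $\ip v\cdot$ on
the convex body $U:=\{\phi\le1\}$. For $t\ge1$ we have
$\{\phi\le t\}\subseteq b_*+t(U-b_*)$, so
$\int e^{-\phi}\le C\operatorname{vol}U$. Let $X,X'$ be independent random
vectors with density proportional to $e^{-\phi}$. This density is at least
$c/\operatorname{vol}U$ on $U$. Shrinking $U$ by the factor $1/3$ towards a
maximizer and towards a minimizer of $\ip v\cdot$ shows that
$\ip v{X-X'}\ge\omega/3$ with probability at least $c$. Hence
\[
\exp\Delta_v\Theta(x)=\mathbb E\cosh\ip v{X-X'}\ge1+c\,\omega^2 .
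\]
If $(x,v)$ is flat for $\psi^\sharp:=C\Gamma^2\Theta$, with $C$ large, then
$\Gamma\omega\le1/2$. By Lemma~\ref{lem:level},
\[
\psi(x\pm\Gamma v)-\psi(x)=\sup_b\bigl(\pm\Gamma\ip vb-\phi(b)\bigr)
\le\pm\Gamma\ip v{b_*}+\tfrac12 .
\]
Adding the two inequalities finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dc}]
We use induction on $N$, for all $D$ and $\eta$ at once. The case $N=0$ is
trivial. After rescaling, we may assume that $\zeta$ is $1$-Lipschitz, and it
suffices to approximate it within $C\delta$ on $\BB$. All pairs $(x,v)$ below
have $x\in\BB$. If such a pair is flat for $|\cdot|$, then $|v|\le3/2$.

\emph{Step 1. For $X\subseteq\BB$ of bounded complexity, there is a convex
$C\delta^{-1-\eta/2}$-Lipschitz function whose flat pairs with $x\in X$ satisfy
$\dist(x+v,X)\le C\delta$.}

Take a cell of $X$ from Lemma~\ref{lem:cells}. Extend each wall to its whole
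coordinate space by $x'\mapsto\inf_a(\zeta_i^\pm(a)+M|x'-a|)$, and put
\[
w:=\sum_i\bigl((x_i-\zeta_i^+)_++(\zeta_i^--x_i)_+\bigr).
\]
Then $w=0$ on the cell. Moving the coordinates of a point into the closure of
the cell, one after another, shows that $\dist(\cdot,X)\le Cw$. The walls have
bounded complexity and depend on fewer than $N$ variables. By the induction
hypothesis and the identity $(\psi_1-\psi_2)_+=\max\{\psi_1,\psi_2\}-\psi_2$,
the function $w$ is within $\delta$, on $3\BB$, of a difference $\psi_1-\psi_2$
of convex $C\delta^{-\eta/2}$-Lipschitz functions. Add up $|\cdot|$ and the
functions $\psi_1/\delta$ of all cells, and apply~\eqref{eq:flat}.

\emph{Step 2. Let $e(x,v)$ be the uniform distance on $[-1,1]$ from
$s\mapsto\zeta(x+sv)$ to the affine functions. There is a convex
$C\delta^{-1-\eta}$-Lipschitz function $\chi_\delta$ whose flat pairs satisfy}
\begin{equation}\label{eq:decay}
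e(x,v/\Gamma)\le C_0\bigl(\Gamma^{-2}e(x,v)+\delta\bigr)
\qquad\text{for all }\Gamma\ge1 .
\end{equation}

Let $P(x,t)$ be a squarefree equation of $\zeta$ of bounded degree. The
resultant $Q(x)$ of $P$ and $\partial_tP$ with respect to $t$ is nonzero.
Normalize it by $\max_\BB|Q|=1$, and put
$q_\delta(x):=\max_{x+\delta\BB}|Q|$. Equivalence of norms on polynomials of
bounded degree gives $q_{t\delta}\le Ct^{\deg Q}q_\delta$ for $t\ge1$. In
particular, $c\delta^{\deg Q}\le q_\delta\le C$ on $\BB$. Let $\chi_\delta$ be
the sum of the functions of Step~1 for the $\bigO(\log(2/\delta))$ sets
$\{x\in\BB:q_\delta(x)\le2^j\}$ with $c\delta^{\deg Q}\le2^j\le2C$.

Let $(x,v)$ be flat for $\chi_\delta$. By Step~1,
$q_\delta(x+sv)\le Cq_\delta(x)$ for $s\in[-1,1]$. Choose
$\tilde x\in x+\delta\BB$ with $|Q(\tilde x)|=q_\delta(x)$. Then
$|Q(\tilde x+sv)|\le C|Q(\tilde x)|$ on $[-1,1]$. So $Q(\tilde x+sv)\ne0$ for
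complex $|s|<2c_1$, where $c_1\le1/2$ is a positive constant. On this disc the
roots of $P(\tilde x+sv,\cdot)$ are distinct holomorphic functions. By
continuity, one of them extends $\zeta(\tilde x+sv)$. Subtract from it the best
affine approximation of $\zeta(\tilde x+sv)$ on $[-1,1]$. By
Lemma~\ref{lem:doubling}, the difference is at most $Ce(\tilde x,v)$ in modulus
for $|s|\le c_1$. Cauchy's estimates give
$e(\tilde x,v/\Gamma)\le C\Gamma^{-2}e(\tilde x,v)$ for $\Gamma\ge2/c_1$, and
for smaller $\Gamma$ this is trivial. Replacing $\tilde x$ by $x$ changes $e$
by at most $\delta$, which proves~\eqref{eq:decay}.

\emph{Step 3. There is a convex $C\delta^{-1-\eta}$-Lipschitz function
$\psi^{(\delta)}$ whose flat pairs satisfy $e(x,v)\le\delta$.}

This is a Campanato-type iteration. For $0<\delta\le2$, let $\Lambda(\delta)$
be the infimum of the Lipschitz constants of the convex functions whose flat
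pairs satisfy $e\le\delta$. It is nonincreasing, and $|\cdot|$ shows that
$\Lambda(2)\le1$. Add $\chi_{\delta/\Gamma^2}$ to such a function and apply
Lemma~\ref{lem:stretch} with $\Gamma\ge2$. By~\eqref{eq:decay}, the flat pairs
of the resulting function satisfy $e\le\delta/\lambda$, where
$\lambda:=\Gamma^2/(2C_0)$. Hence
\[
\Lambda(\delta/\lambda)\le C_1\lambda\,\Lambda(\delta)+C_\lambda\delta^{-1-\eta},
\]
with $C_1$ independent of $\lambda$. Fix a large $\lambda$ with
$C_1\lambda^{-\eta}\le1/2$. Then $a(\delta):=\delta^{1+\eta}\Lambda(\delta)$
satisfies $a(\delta/\lambda)\le a(\delta)/2+C$. So $a$ is bounded at the points
$2\lambda^{-k}$, and by monotonicity of $\Lambda$ it is bounded on $(0,2]$.

\emph{Step 4. Conclusion.}
Let $\psi:=\sum_j\delta_j\psi^{(\delta_j)}$, summed over all $j\ge0$ with
$\delta_j:=2^j\delta\le1$. This function is $C\delta^{-\eta}$-Lipschitz. Let
$x\pm v\in\BB$, so that $e(x,v)\le1$. If $\delta_j<e(x,v)\le2\delta_j$, then
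$(x,v)$ is not flat for $\psi^{(\delta_j)}$, and so
$\Delta_v\psi(x)>\delta_j$. Thus $e(x,v)\le\delta+2\Delta_v\psi(x)$ in all
cases. Since $|\Delta_v\zeta(x)|\le4e(x,v)$, the function
$\phi:=\zeta+8\psi$ satisfies $\Delta_v\phi(x)\ge-4\delta$.

We finish with the stability argument for convexity from~\cite{NN}. On a segment
in $\BB$, let the excess of $\phi$ over its chord be largest at $x$, and let
$x+v$ be the nearer endpoint. This excess is at most
$-\Delta_v\phi(x)\le4\delta$. By iteration and Carath\'eodory's theorem, $\phi$
exceeds its convex envelope $\hat\phi$ on $\BB$ by at most $4(N+1)\delta$. Take
$\psi_1(x):=\inf_{a\in\BB}(\hat\phi(a)+\operatorname{Lip}(\phi)|x-a|)$ and
$\psi_2:=8\psi$. Then $\phi-4(N+1)\delta\le\psi_1\le\phi$ on $\BB$.
\end{proof}

\subsection{Lift-and-project for linear functionals}\label{sec:liftintro}

As in~\cite{KVZ,HVZ}, we treat the values of the constraints as new
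coordinates. We apply this lifting to the dual LP. Let $\bu=[u_1,\dots,u_N]$ be
polynomials, and let $\ell$ be a linear functional on $\R[\bx]$. Each relation
$F(\bu)=0$, with $F=\sum_\lambda F_\lambda w^\lambda$, gives the recurrence
$\sum_\lambda F_\lambda Y_{\nu+\lambda}=0$ for the numbers
$Y_\nu=\ell(\bu^\nu)$. The question is how long a solution can stay
nonnegative.

\begin{example}
The sequence $Y_\nu=\cos(\nu\phi)$ solves the recurrence of
$w^2-2w\cos\phi+1$, whose roots have arguments $\pm\phi$. It is nonnegative for
$|\nu|\le\pi/(2\phi)$. We will show that, in any dimension, a solution that
stays nonnegative for somewhat more than $1/\alpha$ steps forces a complex
point with arguments $\bigO(\alpha)$.
\end{example}

The following setting is in force in this subsection and in
Theorem~\ref{thm:lift}. Fix integers $1\le n<N$ and $d_0$, and reals $B\ge1$
and $0<\eta\le1$. Constants depend only on these five numbers, and $T$ is any
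number larger than a suitable such constant. Let $\rho,\alpha\in[1/T,1]$, and
put
\[
\tau:=T^{-B},\qquad\sigma:=T^{-\eta},\qquad\Lambda:=T^{4\eta}/\alpha,\qquad
\Omega:=[-1,1]^n\times[\log\tau-1,1]^{N-n}.
\]
Let $E:=\operatorname{diag}(\rho_1,\dots,\rho_N)$, where $\rho_i=\rho$ for
$i\le n$ and $\rho_i=1$ for $i>n$. Exponentials of vectors are taken entrywise.
A \emph{lifting} is a proper polynomial map $\bu:\CC^n\to\CC^N$ with real
coefficients and degree at most $d_0$. It is \emph{separated} if
\begin{equation}\label{eq:separated}
\max_i\ \rho_i^{-1}\bigl|u_i(z)e^{-\rho_i\xi_i}-1\bigr|\ge\alpha
\qquad\text{for all }z\in\CC^n,\ \xi\in\Omega .
\end{equation}

\begin{proposition}\label{prop:barrier}
There is a constant $D$ with the following property. For every separated
lifting $\bu$ there is a convex $\Lambda$-Lipschitz function $\psi$ on $\R^N$
such that each $\xi\in\Omega$ admits a real polynomial $F$ of degree at most
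$D$ with $F(\bu)=0$ and
\begin{enumerate}
\item $\sum_\lambda|F_\lambda|e^{\ip{E\lambda}\xi}\le CT^{2D}$;
\item if $(\xi,v)$ is flat for $\psi$, then $|v|\le\sigma$, and
$|F(e^{E(\xi+v+v')})-1|\le C\sigma$ for all $v'\in\sigma\alpha\BB$.
\end{enumerate}
\end{proposition}

We first reduce to hypersurfaces.

\begin{lemma}\label{lem:hyper}
Let $V=\bu(\CC^n)$ for a lifting $\bu$. There is a bounded number of nonzero
real polynomials $G$ of bounded degree, nonnegative on $\R^N$ and vanishing on
$V$, such that for each $a\in\R^N$ one of them has no complex zero at distance
less than $c\dist(a,V)$ from $a$.
\end{lemma}

\begin{proof}
Choose $k$ with $\binom{k+n+1}{n+1}>\binom{kd_0+n}n$, and use induction on $N$.
If $N=n+1$, then by properness $V$ is the zero set of an irreducible polynomial
$G_0$. By counting dimensions, some nonzero polynomial of degree at most $k$
vanishes on $V$. So $\deg G_0\le k$, and we take $G=G_0\overline{G_0}$.

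Let $N\ge n+2$. Fix a finite set $\mathcal E$ of real unit vectors such that
$\max_{\mathcal E}|\cdot|$ is a norm on forms of degree $k$. Let $\pi_e$ be the
orthogonal projection onto $e^\perp\cong\CC^{N-1}$. For each $e\in\mathcal E$
such that $\pi_e\circ\bu$ is proper, take the polynomials given by induction
and compose them with $\pi_e$.

Given $a$, the same count yields a nonzero form $H$ of degree $k$ that vanishes
on $V-a$. Scale it so that $\max_{\mathcal E}|H|=|H(e)|=1$ for some
$e\in\mathcal E$. If $w=te+\pi_ew$ is a unit vector with $H(w)=0$, then
$|t|^k=|H(te)-H(w)|\le C|\pi_ew|$, and so $|\pi_ew|\ge c$. Thus
$|\pi_e(w-a)|\ge c|w-a|$ for all $w\in V$. Hence $\pi_e\circ\bu$ is proper and
$\dist(\pi_ea,\pi_eV)\ge c\dist(a,V)$, so one of the chosen polynomials works.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Cover $\Omega$ by $\bigO(\log^NT)$ balls $\xi^0+\BB$. For one such ball, define
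\[
X_i(w):=\rho_i^{-1}\bigl(w_ie^{-\rho_i\xi^0_i}-1\bigr),\qquad
\Xi(\xi):=X(e^{E\xi}).
\]
The map $\Xi$ and its first two derivatives are bounded on $\xi^0+3\BB$,
uniformly in $\rho$. By~\eqref{eq:separated}, for
$\xi\in\Omega\cap(\xi^0+\BB)$ the point $\Xi(\xi)$ is at distance at least
$c\alpha$ from the image of the lifting $X\circ\bu$. Apply
Lemma~\ref{lem:hyper} to this lifting. Let $D$ bound the degrees, and normalize
the polynomials by $\max_\BB G=1$. For each such $\xi$, some $G$ has no complex
zero within $c_1\alpha$ of $\Xi(\xi)$, where $c_1>0$ is a constant. For this
$G$, \eqref{eq:harnack} gives $c\alpha^D\le G(\Xi(\xi))\le C$. So the points
$\Xi(\xi)$ are covered by $\bigO(\sigma^{-1}\log T)$ nonempty sets
\[
U_{G,j}:=\bigl\{a\in\R^N:\ G\text{ has no complex zero within }c_1\alpha
\text{ of }a,\ \ (1+\sigma)^j\le G(a)\le(1+\sigma)^{j+1}\bigr\}.
\]

These sets have bounded complexity, and $\sigma\alpha\ge T^{-2}$. Apply
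Proposition~\ref{prop:dc} with exponent $\eta/2$. It gives convex
$C\sigma^{-1}$-Lipschitz functions $\psi_1,\psi_2$ whose difference is within
$\sigma\alpha$ of $\dist(\cdot,U_{G,j})$ on $\Xi(\xi^0+3\BB)$. Each $\psi_k$ is
a supremum of affine functions of slope at most $C\sigma^{-1}$. Hence, for a
large constant $C'$, both functions
\[
\tilde\psi_k:=\psi_k\circ\Xi+C'\sigma^{-1}|\cdot-\xi^0|^2,\qquad k=1,2,
\]
are convex and $C\sigma^{-1}$-Lipschitz on $\xi^0+3\BB$.

Add up $\sigma^{-2}|\cdot-\xi^0|^2$ and the functions
$\tilde\psi_1/(\sigma\alpha)$ for all $(G,j)$. Extend the sum from
$\xi^0+3\BB$ to a convex function on $\R^N$ with the same Lipschitz constant.
Let $\psi$ be the sum of these extensions over all balls. Its Lipschitz
constant is $\bigO(\sigma^{-3}\alpha^{-1}\log^{N+1}T)$, which is at most
$\Lambda$ for large $T$.

Given $\xi\in\Omega$, choose a ball containing it and a set $U_{G,j}$
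containing $\Xi(\xi)$, and put $F:=(G\circ X)/G(\Xi(\xi))$. Then $F(\bu)=0$,
and the sum in (i) is at most $C(\rho\alpha)^{-D}$. Let $(\xi,v)$ be flat. The
quadratic summand forces $|v|\le\sigma$. By~\eqref{eq:flat},
$\dist(\Xi(\xi+v),U_{G,j})\le5\sigma\alpha$. So $\Xi(\xi+v+v')$ is within
$C\sigma\alpha$ of a point of $U_{G,j}$, and (ii) follows
from~\eqref{eq:harnack} at that point.
\end{proof}

\section{Effective Positivstellens\"atze}\label{sec:main}

All our upper bounds come from the next theorem. Its proof touches $\log Y$ from
above with the conjugate of the function $\psi$ of
Proposition~\ref{prop:barrier}, and then sums a recurrence against a smooth
window around the contact point. Touching by test functions and normalizing
level sets by John ellipsoids are borrowed from the theory of the
Monge--Amp\`ere equation~\cite{Gutierrez}.

\begin{theorem}\label{thm:lift}
In the setting of Section~\ref{sec:liftintro}, let $\bu$ be a lifting and
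\[
\cI:=\{\nu\in\Z^n\times\N^{N-n}:\|E\nu\|_\infty\le T^{5\eta}/\alpha\}.
\]
Suppose that numbers $Y_\nu\ge0$, $\nu\in\cI$, satisfy the following whenever
all indices involved lie in $\cI$:
\begin{enumerate}
\item\label{it:growth} $Y_0=1$ and
$Y_\nu\le T^B\exp(\frac12\|E\nu\|_1)$;
\item\label{it:ratio} $Y_{\nu+e_i}\ge\tau Y_\nu$ for $i>n$;
\item\label{it:rec} $\sum_\lambda F_\lambda Y_{\nu+\lambda}=0$ for every real
polynomial $F$ with $F(\bu)=0$.
\end{enumerate}
Then $\bu$ is not separated.
\end{theorem}

\begin{proof}
Suppose that $\bu$ is separated. Take $\psi$ from
Proposition~\ref{prop:barrier}, with $\psi(0)=0$, and define
\[
\psi_0(\xi):=\psi(\xi)+3\Lambda\sum_{i>n}\xi_i,\qquad
\Psi(\nu):=\max_{\xi\in\Omega}\bigl(\ip{E\nu}\xi-\psi_0(\xi)\bigr).
\]
Let $\nu^*$ maximize $Y_\nu e^{-\Psi(\nu)}$ over $\cI$. Then $Y_{\nu^*}>0$.

\emph{Step 1. The contact point is interior.}
We have $|\psi_0|\le C\Lambda\log T$ on $\Omega$. Therefore
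$|\Psi(\nu)-\|E\nu\|_1|\le C\Lambda\log T$ on $\cI$. Comparing $\nu^*$ with $0$
and using~\ref{it:growth} gives $\|E\nu^*\|_1\le C\Lambda\log T$. For large $T$
this is less than $T^{5\eta}/\alpha-\Lambda$.

Suppose that $\nu^*_i+1\le2\Lambda$ for some $i>n$. The function maximized in
$\Psi(\nu^*+e_i)$ is then nonincreasing in $\xi_i$, so it has a maximizer with
$\xi_i=\log\tau-1$. Thus $\Psi(\nu^*+e_i)\le\Psi(\nu^*)+\log\tau-1$.
By~\ref{it:ratio}, this contradicts the choice of $\nu^*$. Hence
$\nu_i^*\ge\Lambda$ for all $i>n$, and
\begin{equation}\label{eq:interior}
\nu^*+\mu\in\cI\qquad\text{for all }\mu\in\Z^N\text{ with }|E\mu|\le\Lambda .
\end{equation}

\emph{Step 2. After rescaling, $Y$ is bounded on a large ellipsoid.}
Let $\phi(\xi):=\Psi(\nu^*)-\ip{E\nu^*}\xi+\psi_0(\xi)$ on $\Omega$, and
$\phi:=\infty$ elsewhere. This convex function has minimum $0$. By John's
theorem there are $\bar\xi\in\Omega$ and a symmetric matrix $H_0\succ0$ with
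\[
\bar\xi+H_0\BB\subseteq\{\phi\le1\}\subseteq\bar\xi+NH_0\BB .
\]
For $v\in H_0\BB$ we have $\Delta_v\psi(\bar\xi)=\Delta_v\phi(\bar\xi)\le2$, so
by convexity $(\bar\xi,v/2)$ is flat for $\psi$. Put
$H:=\frac12H_0+\sigma\alpha I$, and let $F$ be the polynomial of
Proposition~\ref{prop:barrier} at $\bar\xi$. Then
\begin{equation}\label{eq:H}
\sigma\alpha I\preceq H\preceq2\sigma I,\qquad
|F(e^{E(\bar\xi+Hb)})-1|\le C\sigma\quad\text{for }b\in\BB .
\end{equation}

Let $\cW:=\{\mu\in\Z^N:|HE\mu|\le1/(4N)\}$. Each $\mu\in\cW$ satisfies
$|E\mu|\le1/(\sigma\alpha)\le\Lambda$ and $|\mu|\le T^3$. So
\eqref{eq:interior} applies, and $\cW$ has at most $CT^{3N}$ elements. For
$\mu\in\cW$, the oscillation of $\ip{E\mu}\cdot$ on $\{\phi\le1\}$ is at most
$2N|H_0E\mu|\le4N|HE\mu|\le1$. By Lemma~\ref{lem:level},
\[
\Psi(\nu^*+\mu)-\Psi(\nu^*)=\max_\xi\bigl(\ip{E\mu}\xi-\phi(\xi)\bigr)
\le\ip{E\mu}{\bar\xi}+2 .
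\]
By the choice of $\nu^*$, the numbers
$\tilde Y_\mu:=e^{-\ip{E\mu}{\bar\xi}}Y_{\nu^*+\mu}/Y_{\nu^*}$ satisfy
\begin{equation}\label{eq:bounded}
\tilde Y_0=1,\qquad0\le\tilde Y_\mu\le e^2\quad\text{for }\mu\in\cW .
\end{equation}
Put $c_\lambda:=F_\lambda e^{\ip{E\lambda}{\bar\xi}}$. Then~\ref{it:rec} reads
$\sum_\lambda c_\lambda\tilde Y_{\mu+\lambda}=0$, and
$\sum_\lambda|c_\lambda|\le CT^{2D}$.

\emph{Step 3. Summation against a window.}
Let $t_\lambda:=HE\lambda$, so that $|t_\lambda|\le2D\sigma$. Fix an integer
$M$ with $\eta M\ge2D+3N+1$. Then
$\sum_\lambda|c_\lambda||t_\lambda|^M\le CT^{-3N-1}$. The function of $b$
in~\eqref{eq:H} equals $\sum_\lambda c_\lambda e^{\ip{t_\lambda}b}$. On $\BB$
it is therefore within $CT^{-3N-1}$ of its Taylor polynomial
\[
P(b):=\sum_{j<M}\frac1{j!}\sum_\lambda c_\lambda\ip{t_\lambda}b^j .
\]
So $|P-1|\le C\sigma$ on $\BB$, and all coefficients of $P-1$ are
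$\bigO(\sigma)$.

Let $W(t):=(1-64N^2|t|^2)_+^{M^2}$. This function is of class $C^M$, and
$|\partial^\gamma W|\le CW^{1-1/M}$ for all derivatives of order at most $M$.
Taylor's formula and Young's inequality give, for all $t\in\R^N$,
\begin{align*}
\sum_\lambda c_\lambda W(t-t_\lambda)
&\ge(P(-\nabla)W)(t)-CT^{-3N-1}\\
&\ge W(t)-C\sigma W(t)^{1-1/M}-CT^{-3N-1}
\ \ge\ \tfrac12W(t)-CT^{-3N-1}.
\end{align*}
If $W(HE\mu)\neq0$ and $c_\lambda\ne0$, then $\mu+\lambda\in\cW$, because
$2D\sigma\le1/(8N)$ for large $T$. Hence, by~\eqref{eq:bounded},
\[
0=\sum_\mu W(HE\mu)\sum_\lambda c_\lambda\tilde Y_{\mu+\lambda}
=\sum_{\mu\in\cW}\tilde Y_\mu\sum_\lambda c_\lambda W(HE\mu-t_\lambda)
\ge\frac12-\frac CT .
\]
This is false for large $T$.
\end{proof}

\subsection{Two-sided degree bounds}\label{sec:twosided}

We now prove the main result. A dual solution whose objective value is too small
is first localized by a Bernstein polynomial, the tool used on the hypercube
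in~\cite{dKL}. Theorem~\ref{thm:lift} then turns it into a complex point.

\begin{theorem}\label{thm:main}
Let $\bh$ be admissible, $d\in\N$ and $\eta>0$. There are $c,C>0$, depending
only on $\bh$, $d$ and $\eta$, such that for all $p\in\R[\bx]$ with
$\deg p\le d$ and $\normsup p\le1$, and all $\eps\in(0,1]$,
\[
r_p(\eps/2)\ge\frac c{\alpha_p(\eps)}
\qquad\text{and}\qquad
r_p(2\eps)\le C\Bigl(\frac1{\eps^2\alpha_p(\eps)}\Bigr)^{1+\eta}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $r=r_p(\eps/2)$ and $\alpha=c/r$ with $c\le1$. Let $z\in Z_\bh(\alpha)$
with $|\im z|\le\alpha\eps$. Each term of a certificate of degree $r$ has at
most $r$ nonconstant factors, so its value at $z$ has nonnegative real part.
Thus $\re p(z)\ge p_{\min}-\eps/2$. For small $c$ we obtain
\[
p(\re z)\ge\re p(z)-C|\im z|^2\ge p_{\min}-\eps ,
\]
and therefore $\alpha_p(\eps)\ge c/r$.

\emph{Upper bound.}
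We may assume $\eta\le1$. Positive scalings of the $h_j$ change neither $r_p$
nor $\alpha_p$, so we may also assume $h_j<1/2$ on $S_\bh$ for
$j=1,\dots,m'$. Put $N:=n+m'$ and
\[
\alpha:=\frac{\alpha_p(\eps)}4,\qquad\rho:=c_0\eps,\qquad
T:=\max\Bigl\{T_0,\frac1{\rho\alpha}\Bigr\},\qquad\tau:=T^{-B},\qquad
s:=\Bigl\lceil\frac{C_0T^{5\eta}}{\alpha\rho^2}\Bigr\rceil .
\]
Here $c_0$ is a small constant, $C_0$ and $B$ are large constants, and the
large constant $T_0$ is chosen last. In particular $s\le T^8$.

Let $\mathcal C$ be the cone generated by all products of at most $2Ns$ entries
of $(\bh,\frac12-\bh,\frac32\pm\bx)$, repetitions allowed. By admissibility,
$\mathcal C\subseteq\cR(\bh)_{Cs}$. It suffices to show that
$p-p_{\min}+2\eps\in\mathcal C$, since this gives the claim with $5\eta$ in
place of $\eta$.

Suppose not. By Farkas' lemma, some linear functional $\ell$ on $\R[\bx]$ is
nonnegative on $\mathcal C$ and negative at $p-p_{\min}+2\eps$. After adding a
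small multiple of the evaluation at a point of $S_\bh$ and rescaling, we have
$\ell(1)=1$ and $\ell(p)<p_{\min}-2\eps$.

\emph{Step 1. Localization.}
Let $t_i:=(2+\bx_i)/4$. For $\beta\in\{0,\dots,s\}^n$ put
\[
b_\beta:=\prod_{i=1}^n\binom s{\beta_i}t_i^{\beta_i}(1-t_i)^{s-\beta_i},
\qquad\pi_\beta:=\ell(b_\beta),\qquad x_\beta:=4\beta/s-2 .
\]
The $\pi_\beta$ form a probability distribution. For a monomial $t^\gamma$ of
degree at most $d$, the coefficient of $b_\beta$ in its Bernstein expansion is
$\prod_i\binom{\beta_i}{\gamma_i}/\binom s{\gamma_i}
=(\beta/s)^\gamma+\bigO(1/s)$. Hence
$\ell(p)=\sum_\beta\pi_\beta p(x_\beta)+\bigO(1/s)$.

Let $\pi^{(i)}_k$ be the probability that $\beta_i=k$. Since
$7(1-t_i)-t_i=3-2\bx_i$, the functional $\ell$ is nonnegative at
$t_i^k(1-t_i)^{s-k-1}(7(1-t_i)-t_i)$. This gives
\[
\pi^{(i)}_{k+1}\le7\,\frac{s-k}{k+1}\,\pi^{(i)}_k\le\frac79\,\pi^{(i)}_k
\qquad\text{for }0.9s\le k<s .
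\]
A symmetric estimate holds near $0$. So the indices outside $[0.05s,0.95s]^n$
have total probability $\bigO(1/s)$. The sum of
$\pi_\beta(p_{\min}-\frac32\eps-p(x_\beta))$ over the remaining indices is thus
at least $\eps/2-C/s\ge\eps/4$. Consequently there is $\beta$ such that
$a:=x_\beta$ satisfies
\begin{equation}\label{eq:node}
a\in[-1.8,1.8]^n,\qquad p(a)<p_{\min}-\tfrac32\eps,\qquad
\pi_\beta\ge c\,\eps s^{-n}\ge T^{-8n-2}.
\end{equation}

\emph{Step 2. Lifting.}
Define
\[
u_i:=\frac{s\,t_i}{\beta_i}=\frac{2+\bx_i}{2+a_i}\quad(i\le n),\qquad
u_{n+j}:=h_j+\tau\quad(j\le m'),\qquad
Y_\nu:=\frac{\ell(b_\beta\bu^\nu)}{\pi_\beta}\quad(\nu\in\cI).
\]
The map $\bu$ is a lifting, as its first $n$ entries form an invertible affine
map. For $\nu\in\cI$ we have $|\nu_i|\le\rho s/C_0\le s/40$ for all $i$. So
$b_\beta\bu^\nu$ is a polynomial in $\mathcal C$, and so are its products with
$h_j$ and with $1-u_{n+j}=(\frac12-h_j)+(\frac12-\tau)$. This shows that
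$Y_\nu\ge0$, that condition~\ref{it:ratio} of Theorem~\ref{thm:lift} holds, and
that $Y_\nu$ is nonincreasing in $\nu_i$ for $i>n$. Condition~\ref{it:rec}
holds by linearity of $\ell$.

It remains to check condition~\ref{it:growth} for $\nu=(k,0)$ with $k\in\Z^n$.
The Bernstein polynomials of degrees $(s+k_1,\dots,s+k_n)$ lie in $\mathcal C$
and sum to $1$, so $\ell$ is at most $1$ at each of them. Therefore
\[
\pi_\beta Y_{(k,0)}\le\prod_{i=1}^n\Bigl(\frac s{\beta_i}\Bigr)^{k_i}
\binom s{\beta_i}\binom{s+k_i}{\beta_i+k_i}^{-1}
\le\exp\bigl(C|k|^2/s\bigr)\le\exp\bigl(\tfrac12\rho\|k\|_1\bigr).
\]
The middle inequality uses
$\frac{s+j}{\beta_i+j}=\frac s{\beta_i}\exp(\bigO(|j|/s))$ for
$|j|\le s/40\le\beta_i/2$. The last one holds for large $C_0$.
By~\eqref{eq:node}, condition~\ref{it:growth} follows once $B\ge8n+2$.

\emph{Step 3. Projection.}
By Theorem~\ref{thm:lift}, some $z\in\CC^n$ and $\xi\in\Omega$
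violate~\eqref{eq:separated}. Since $\alpha\le1/4$, this gives
\[
|\re z-a|\le C\rho,\qquad|\im z|\le C\rho\alpha,\qquad
h_j(z)+\tau\in K_{2\alpha}\quad\text{for all }j,
\]
with $C$ depending only on $n$. Consider the fixed system
\[
\re h_j(z')\ge0,\qquad\alpha'\re h_j(z')\pm\im h_j(z')\ge0
\qquad(j=1,\dots,m')
\]
in the real variables $(\re z',\im z',\alpha')$. It has solutions, because
$S_\bh\ne\emptyset$. The point $(z,2\alpha)$ lies in a fixed compact set and
violates the system by at most $\tau$. By the {\L}ojasiewicz inequality
\cite[Cor.~2.6.7]{BCR}, there is a solution $(z',\alpha')$ within
$C\tau^{1/L'}$ of it, where $L'$ depends only on $\bh$. For $B\ge2L'$ and large
$T_0$, this distance is at most $1/T\le\rho\alpha$. Thus $L'$ affects only the
constants.

For small $c_0$ we conclude from~\eqref{eq:node} that
\[
z'\in Z_\bh(3\alpha),\qquad|\im z'|\le3\alpha\eps,\qquad
p(\re z')<p_{\min}-\eps .
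\]
Since $3\alpha<\alpha_p(\eps)$, this contradicts~\eqref{eq:margin}.
\end{proof}

The function $\alpha_p$ is semialgebraic with values in $(0,1]$. So
$\alpha_p(\eps)=\Theta(\eps^A)$ as $\eps\downarrow0$ for a rational number
$A=A(p,\bh)\ge0$, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:exponent}
Let $\bh$ be admissible and $\normsup p\le1$. For every $\eta>0$, as
$\eps\downarrow0$,
\[
r_p(\eps)=\Omega(\eps^{-A})\qquad\text{and}\qquad
r_p(\eps)=\bigO(\eps^{-A-2-\eta}).
\]
\end{corollary}

\subsection{Effective Krivine--Stengle and extended-Handelman
Positivstellens\"atze}\label{sec:KSEH}

The sector inequality bounds the angular margin for all objectives at once.

\begin{theorem}\label{thm:KSEH}
Let $\bh$ be admissible, for instance one of the arrays of
Theorem~\ref{thm:known}, and suppose that it satisfies~\eqref{eq:sector} with
exponent $\theta\ge1$. For all $d\in\N$ and $\eta>0$ there is $C>0$ such that
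every $f>0$ on $S_\bh$ with $\deg f\le d$ satisfies
\[
f\in\cR(\bh)_r\qquad\text{whenever}\qquad r\ge C\,\kappa(f)^{1+\theta+\eta}.
\]
\end{theorem}

\begin{proof}
Put $p:=f/\normsup f$ and $\eps:=1/(2\kappa(f))$, so that
$p=p-p_{\min}+2\eps$. Let $\alpha\le\alpha_0$, and let $z\in Z_\bh(\alpha)$
satisfy $|\im z|\le\alpha\eps$ and $p(\re z)<p_{\min}-\eps$. Since $p$ is
$C$-Lipschitz on $[-2,2]^n$, we have $\dist(\re z,S_\bh)\ge c\eps$.
Then~\eqref{eq:sector} gives $\alpha\ge c\eps^{\theta-1}$. Hence
$\alpha_p(\eps)\ge c\eps^{\theta-1}$. Apply Theorem~\ref{thm:main} with
$\eta/(1+\theta)$ in place of $\eta$.
\end{proof}

By Lemma~\ref{lem:sector}(i), the exponent $1+\theta$ can be taken smaller than
the exponent $2\Ll_\bg$ of~\cite{HVZ} whenever $\Ll_\bg>1$. For all univariate
systems, and for the system of Example~\ref{ex:chain}, the bound is
$\bigO(\kappa(f)^{2+\eta})$. On the other hand, no single exponent works for
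all $\bg$.

\begin{example}\label{ex:slow}
Let $k\ge2$, $\bh=(1\pm\bx_1,1\pm\bx_2,-\bx_1^{2k}-\bx_2^2)$ and $p=\bx_1$.
Then $S_\bh=\{0\}$. For small $\eps$, the point
$z=(-2\eps,\mathrm i(2\eps)^k)$ shows that $\alpha_p(\eps)\le2^k\eps^{k-1}$. By
Theorem~\ref{thm:main}, $r_p(\eps)=\Omega(\eps^{1-k})$. Note that the redundant
constraint $\bx_2^2\ge0$ excludes these points $z$.
\end{example}

\subsection{Effective Positivstellensatz with finitely many squares}
\label{sec:squares}

The last observation extends to every system of constraints.

\begin{theorem}\label{thm:squares}
Let $\emptyset\ne S_\bg\subseteq[-1,1]^n$. There is a finite array $\bq$ of
polynomials, depending only on $\bg$, with the following property. For all
$d\in\N$ and $\eta>0$ there is $C>0$ such that every $f>0$ on $S_\bg$ with
$\deg f\le d$ satisfies
\[
f\in\cR(1\pm\bx,\bg,\bq^2)_r\qquad\text{whenever}\qquad
r\ge C\,\kappa(f)^{2+\eta}.
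\]
Under the hypotheses of Theorem~\ref{thm:known}\ref{it:KS}, the same holds for
$\cR(\bg,1-\bg,\bq^2)_r$.
\end{theorem}

We will find $\bq$ for which $(\bg,\bq^2)$ satisfies~\eqref{eq:sector} with
$\theta=1$. The argument is by compactness and uses the following conventions.

Fix a nonprincipal ultrafilter on $\N$. Until the end of the proof, numbers,
points and paths are sequences whose index is suppressed, while polynomials in
$\bx$ are fixed. A statement holds if it holds on a set of indices in the
ultrafilter, and $\bigO(\cdot)$ and $o(\cdot)$ are taken along the ultrafilter.
So any two numbers satisfy $a=\bigO(b)$ or $b=o(a)$, and a choice among
finitely many options can be made independent of the index. We write $a\sim b$
if $a=(1+o(1))b$. In particular, $a\sim0$ means $a=0$. Estimates along a path
are uniform in its parameter $s\in[0,1]$.

Let $\Bbbk\subset\R$ be the countable field generated by the coefficients of
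$\bg$. Call $z\in\CC^n$ \emph{almost real} if $q(z)\sim\overline{q(z)}$ for
every $q\in\Bbbk[\bx]$.

\begin{lemma}\label{lem:roots}
Fix $D$. Let $w(s)$ be a continuous root of $\sum_{j=0}^Dc_j(s)w^j$, where
$c_D(0)\ne0$ and $c_j(s)\sim c_j(0)$ for all $j$. Then $w(s)\sim w(0)$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_D$ be the roots at $s=0$. Then
\[
\prod_l|w(s)-w_l|
=\Bigl|\sum_j\frac{c_j(0)-c_j(s)}{c_D(0)}\,w(s)^j\Bigr|
\le o(1)\prod_l(|w(s)|+|w_l|).
\]
So $w(s)$ stays in the union of $D$ discs $\{|w-w_l|\le o(1)|w_l|\}$. By
continuity it stays in one connected component of this union.
\end{proof}

The next proof eliminates one variable at a time. It is modeled on Thom's
lemma~\cite{BCR} and on the Lipschitz centers in Parusi\'nski's preparation
theorem~\cite{Parusinski}.

\begin{lemma}\label{lem:path}
Let $z\in\CC^n$ be almost real and let $\cF\subset\Bbbk[\bx]$ be finite. There
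is a piecewise $C^1$ path of length $\bigO(|\im z|)$ from $z$ to a real point,
along which $q\sim q(z)$ for all $q\in\cF$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. We may assume that $\cF$
contains $\bx_1$ and is closed under partial derivatives.

\emph{Step 1. Choice of a center.}
After enlarging $\cF$ and renumbering the variables, write $z=(z',z_n)$. We
find $P\in\cF$ and a number $t\sim\bar t$ such that the point
$z^0:=(z',z_n-t)$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $P(z^0)=0$, and $\partial^\gamma P(z^0)\sim\partial^\gamma P(z)$ for all
$\gamma\ne0$;
\item $|\partial_nP(z)|=\max_i|\partial_iP(z)|>0$, and the leading coefficient
of $P$ in $\bx_n$ is nonzero at $z'$;
\item $t^j\partial_n^jq(z^0)=\bigO(q(z))$ for all $q\in\cF$ and $j\ge0$.
\end{enumerate}

Suppose first that a nonzero polynomial in $\Bbbk[\bx]$ vanishes at $z$. Let
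$P$ be one of least degree, add it and its derivatives to $\cF$, and take
$t=0$. No nonzero polynomial of smaller degree vanishes at $z$. This gives (b)
after renumbering, and (a) and (c) are trivial.

Otherwise, let $\delta>0$ be the minimum of $|q(z)|/|\nabla q(z)|$ over the
nonconstant $q\in\cF$. By iteration,
\begin{equation}\label{eq:derivs}
\delta^{\|\gamma\|_1}|\partial^\gamma q(z)|\le|q(z)|
\qquad\text{for all }q\in\cF\text{ and all }\gamma .
\end{equation}
Let $P\in\cF$ be a nonconstant polynomial of least degree with
$P(z)=\bigO(\delta|\nabla P(z)|)$, and renumber the variables so that (b)
holds. Every $q\in\cF$ of smaller degree has $\delta|\nabla q(z)|=o(q(z))$.
Applying~\eqref{eq:derivs} to the first derivatives of such a $q$ and using
Taylor's formula, we get $q(z+v)\sim q(z)$ for $|v|=\bigO(\delta)$. This
applies to all $\partial^\gamma P$ with $\gamma\ne0$. Put
$t_0:=P(z)/\partial_nP(z)=\bigO(\delta)$. Then
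$P(z',z_n-\omega t_0)/P(z)\to1-\omega$ locally uniformly in $\omega\in\CC$. By
Rouch\'e's theorem, $P(z',z_n-t)=0$ for some $t\sim t_0$. Since $z$ is almost
real, $t\sim\bar t$. So (a) holds, and (c) follows from~\eqref{eq:derivs}.

\emph{Step 2. Continuation of the center.}
Let $P_0(x')$ be the leading coefficient of $P$ in $\bx_n$, and let $\zeta_l$
be the roots of $P(x',\cdot)$. For each nonzero $q\in\cF$, the expression
\[
R_q(x',w):=P_0(x')^{\deg q}\prod_l\bigl(w-q(x',\zeta_l)\bigr)
\]
is a polynomial over $\Bbbk$, being a resultant times a power of $P_0$. The
point $z'$ is almost real. Apply the induction hypothesis to $z'$ and the
family consisting of $P_0$ and the coefficients of all $R_q$ as polynomials in
$w$. Let $\gamma(s)$ be the resulting path.

Along it $P_0\ne0$, so $P(\gamma(s),\cdot)$ has a continuous root $\zeta(s)$
with $\zeta(0)=z_n-t$. By Lemma~\ref{lem:roots} applied to $R_q$,
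\begin{equation}\label{eq:along}
q(\gamma(s),\zeta(s))\sim q(z^0)\qquad\text{for all }q\in\cF .
\end{equation}
By (a) and (b), $\partial_nP\ne0$ and $|\nabla P|=\bigO(\partial_nP)$ along
$(\gamma,\zeta)$. By the implicit function theorem, $\zeta$ is piecewise $C^1$
and has length $\bigO(|\im z|)$.

\emph{Step 3. The endpoint $\zeta_1:=\zeta(1)$ is real.}
The polynomial $\pi:=P(\gamma(1),\cdot)$ is real. By~\eqref{eq:along}, (a) and
the almost reality of $z$, we have
$\pi^{(j)}(\bar\zeta_1)\sim\pi^{(j)}(\zeta_1)$ for all $j\ge0$. Suppose that
$v:=\bar\zeta_1-\zeta_1\ne0$, and put $a_j:=v^j\pi^{(j)}(\zeta_1)$. Then
$a_0=0$ and $a_1\neq0$. Let $j\ge1$ be the largest index with
$\max_l|a_l|=\bigO(a_j)$. By Taylor's formula,
\[
v^{j-1}\bigl(\pi^{(j-1)}(\bar\zeta_1)-\pi^{(j-1)}(\zeta_1)\bigr)
=\sum_{l\ge j}\frac{a_l}{(l-j+1)!}\sim a_j .
\]
But the left side is $o(a_{j-1})$, and hence $o(a_j)$. This is a contradiction.

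\emph{Step 4. The path.}
Let $t(s):=t-\mathrm is\im t$, so that $t(s)\sim t$. The path
$(\gamma(s),\zeta(s)+t(s))$ joins $z$ to a real point. It has length
$\bigO(|\im z|)$, because $|\im t|\le|\im z_n|+|\zeta(0)-\zeta_1|$. For
$q\in\cF$,
\[
q(\gamma(s),\zeta(s)+t(s))
=\sum_j\frac{t(s)^j}{j!}\,\partial_n^jq(\gamma(s),\zeta(s)).
\]
By~\eqref{eq:along}, each term is $\sim$ its value at $s=0$, and by (c) that
value is $\bigO(q(z))$. So the sum equals $q(z)+o(q(z))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Enumerate $\Bbbk[\bx]=\{q_1,q_2,\dots\}$. Suppose that no array
$(\bg,q_1^2,\dots,q_k^2)$ satisfies~\eqref{eq:sector} with $\theta=1$. Then for
each $k$ there is a point $z^{(k)}$ at which all entries of this array lie in
$K_{1/k}$, and
\[
\dist(\re z^{(k)},S_\bg)>k\,|\im z^{(k)}| .
\]
The sequence $z=(z^{(k)})$ is almost real. Apply Lemma~\ref{lem:path} with
$\cF=\{g_1,\dots,g_m\}$. It gives a real point $a$ with
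$|a-z|=\bigO(|\im z|)$ and $g_j(a)\sim g_j(z)$ for all $j$. As $g_j(a)$ is real
and $g_j(z^{(k)})\in K_{1/k}$, we get $g_j(a)\ge0$. So $a\in S_\bg$, which
contradicts the displayed inequality.

Hence some $(\bg,\bq^2)$ satisfies~\eqref{eq:sector} with $\theta=1$. So do the
larger arrays in the statement, which define the same set and are admissible by
Theorem~\ref{thm:known}. Now apply Theorem~\ref{thm:KSEH}.
\end{proof}

Finally, no choice of squares gives an exponent below $2$. The example uses a
cubed constraint, as does Stengle's lower bound for SOS
certificates~\cite{Stengle}.

\begin{proposition}\label{prop:lower}
Let $n=1$ and $\bh=(1\pm\bx,\bx^3,\bq^2)$, where $\bq$ is any finite array, so
that $S_\bh=[0,1]$. There is $c>0$ such that $p=\bx$ satisfies
$r_p(\eps)\ge c\,\eps^{-2}$ for all $\eps>0$.
\end{proposition}

\begin{proof}
Let $r=r_p(\eps)$. Choose $C\ge1$ with $(\log h_j)''(0)\ge-C$ for all $j$ with
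$h_j(0)>0$. Put $\delta:=(Cr)^{-1/2}$ and
\[
\ell(f):=f(0)-\delta f'(0)+\tfrac12\delta^2f''(0).
\]
Let $f$ be a product of at most $r$ entries of $\bh$. Every entry that vanishes
at $0$ has $h_j'(0)=0\le h_j''(0)$. So $\ell(f)\ge0$ if $f(0)=0$. If $f(0)>0$,
put $a:=\delta f'(0)/f(0)$. Then
\[
\ell(f)/f(0)=1-a+\tfrac12a^2+\tfrac12\delta^2(\log f)''(0)
\ge\tfrac12(1-a)^2\ge0 .
\]
Thus $\ell\ge0$ on $\cR(\bh)_r$, and $0\le\ell(\bx+\eps)=\eps-\delta$.
\end{proof}

In one variable $A=0$, by Lemma~\ref{lem:sector}(ii) and the proof of
Theorem~\ref{thm:KSEH}. So this example attains the upper endpoint $A+2$ in
Corollary~\ref{cor:exponent}. The lower endpoint $A$ is attained by $p=\bx$ and
$\bh=1\pm\bx$, where $r_p(\eps)=1$.

\section{Final remarks}\label{sec:final}

Corollary~\ref{cor:exponent} determines the exponent of each problem only up to
an additive $2$. The two univariate examples above show that $A$ alone cannot
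do better. They differ in the multiplicity of the active constraint, which an
exact formula would have to take into account.

We do not know whether the loss $\eta$ can be removed from
Theorems~\ref{thm:main} and~\ref{thm:squares}. Our constants come partly from
compactness arguments, and we have not tracked their dependence on $d$ or
$\bg$.

The array $\bq$ of Theorem~\ref{thm:squares} is also obtained by compactness.
Its coefficients lie in the field generated by those of $\bg$, so it is
rational when $\bg$ is. However, the proof does not bound its length or its
degree. Such bounds, or a practical rule for choosing the squares, would make
the result usable as a preprocessing step for LP hierarchies.

\end{document}
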